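# Fair regression within the unawareness framework: two features suffice for any number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression under demographic parity when the sensitive attribute cannot be used for prediction. For two groups, Divol and Gaucher proved that the optimal fair regression function exists and is unique, provided that the Bayes regression function is nowhere determined by the group probabilities. With $K$ groups and $d$ real features, smooth models typically violate this condition once $K>d$. We show that the threshold for generic existence is $d\ge2$, whatever the value of $K$. For analytic models satisfying an explicit general position assumption, every extreme solution of the randomized problem is deterministic. It follows that, for $d\geq 2$, a generic smooth model has a unique optimal fair regression function, which randomization cannot improve. For $d=1$ and every $K\ge2$, we construct an open set of smooth models with no optimal fair regression function.

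## 1 Introduction

### 1.1 Motivation

Demographic parity asks that predictions have the same distribution in every group. In the *unawareness framework*, this must be achieved without observing the group. The constraint is not convex, and the best fair risk may be reachable only by drawing predictions at random. Two individuals with identical features would then be treated differently.

Randomization is known to be unnecessary for two groups, under a regularity assumption. In applications, however, groups are often obtained by crossing several attributes, and they can outnumber the features. The group probabilities of an individual then typically determine all of their features, and the known argument breaks down. This paper addresses that regime.

### 1.2 Problem statement

Let $(X,S,Y)$ take values in $\mathcal X\times\{1,\dots,K\}\times\mathbb R$, with $K\ge2$ and $\mathbb E[Y^2]<\infty$. Let $\mu$ be the law of $X$, and set
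$$\eta(x)=\mathbb E[Y\mid X=x],\qquad w_s(x)=\mathbb P(S=s\mid X=x),\qquad \Delta(x)=\big(w_s(x)-\mathbb P(S=s)\big)_{s<K}.$$

**Definition 1 (Demographic parity).** A *prediction* is a real random variable $Z$ drawn from a Markov kernel given $X$, conditionally independently of $(S,Y)$. It is *fair* if $Z\perp S$. A measurable function $f:\mathcal X\to\mathbb R$ is fair if $f(X)$ is.

**Definition 2 (Fair regression).** An *optimal fair regression function* minimizes $\mathbb E[(Y-f(X))^2]$ among fair functions. An *optimal prediction* minimizes $\mathbb E[(Y-Z)^2]$ among fair predictions. The problem is *well posed* if there is a function $f^*$ such that $f^*(X)$ is, up to null sets, the only optimal prediction.

Conditioning on $X$ gives
$$\mathbb E[(Y-Z)^2]=\mathbb E[(Y-\eta(X))^2]+\mathbb E[(\eta(X)-Z)^2],\qquad Z\perp S\iff\mathbb E[\Delta(X)\mid Z]=0.\tag{1}$$

**Notation.** We write $\xi=(\eta,\Delta):\mathcal X\to\mathbb R^K$, and $\boldsymbol\mu$ for the law of $\xi(X)$. Points of $\mathbb R\times\mathbb R^{K-1}$ are denoted by $\mathbf x=(h,\delta)$. For $y\in\mathbb R$ and $\kappa\in\mathbb R^{K-1}$, we let
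$$\psi_{y,\kappa}=\eta-y-\kappa\cdot\Delta .$$
The vector $x$ without its $j$-th coordinate is $x_{-j}$. The $m$-dimensional Hausdorff measure is $\mathcal H^m$, and $|O|$ is the Lebesgue measure of a set $O$. Analytic means real analytic.

### 1.3 Related work

**Fair regression.** When $S$ is observed, the optimal fair regression function is given by a Wasserstein barycenter [CDH+20, LLR20]; see [FWWZ26] for other losses. In the unawareness framework, Divol and Gaucher obtained the following result.

**Theorem 1** ([DG24, Theorem 4]). *Let $K=2$, and assume that*
$$\mathbb P\big(\Delta(X)\ne0,\ \eta(X)=F(\Delta(X))\big)=0\tag{2}$$
*for every measurable $F$. Then there is a unique optimal fair regression function. It is a function of $(\eta,\Delta)$, obtained from the transport maps of a barycenter problem.*

They leave the case $K>2$ open. Their result was extended to penalized versions of parity in [GDF+26], still for two groups and under (2). For general $K$, [CHT24] computes randomized predictions on a grid by Lagrangian duality.

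Condition (2) makes sense for every $K$, but it becomes very restrictive. If $\mathcal X=\mathbb R^d$ and $K>d$, a smooth map $\Delta$ is typically an immersion at almost every point. Then $\eta$ is locally a smooth function of $\Delta$, and (2) fails.

**Transport under linear constraints.** The constraint in (1) also appears in vector quantile regression, where the law of $Z$ is prescribed. Duality for such problems is studied in [CCG16, CMS25]. Linear constraints can prevent the existence of optimal maps even between absolutely continuous measures [WZ22]. For finitely many constraints, optimal maps exist under twist and qualification conditions [MT26]. Here there are infinitely many constraints, and no twist condition is available.

### 1.4 Outline and contribution

Section 2 collects the classical results that we use. Section 3 rewrites fair regression as a linear problem and states our main theorem, whose proof is completed in Section 4.

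**Theorem 2 (Informal; see Theorem 4).** *Let $K$ be arbitrary. Assume either that (2) holds for Lipschitz functions $F$, or that $X$ has a density on $\mathbb R^d$, $d\ge2$, and $\xi$ is analytic and in general position. Then an optimal fair regression function exists, depends only on $(\eta,\Delta)$, and is optimal among randomized predictions.*

The first case contains the existence and uniqueness statements of Theorem 1, and follows quickly from duality. The second case is our main contribution, since it does not require (2). Section 5 applies it to logistic group probabilities and identifies the threshold on the dimension.

**Theorem 3 (Informal; see Theorems 5 and 6).** *Fix any $K\ge2$. If $d\ge2$, then for every density of $X$ on $[0,1]^d$ the problem is well posed for a generic smooth model. If $d=1$, existence can fail on a nonempty open set of smooth models.*

## 2 A short review of classical tools

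### 2.1 Measure theory

**Dvoretzky–Wald–Wolfowitz theorem** [DWW51]. Let $\mu$ be atomless, let $\varphi\in L^1(\mu;\mathbb R^m)$, and let $q_1,\dots,q_n\ge0$ be measurable functions with sum one. There is a measurable partition $(A_i)$ such that $\int_{A_i}\varphi\,d\mu=\int q_i\varphi\,d\mu$ for all $i$.

**Komlós' theorem** [Kom67]. A bounded sequence in $L^1$ of a probability space has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

### 2.2 Analytic functions

- **(A1)** The common zero set of finitely many analytic functions is a countable union of analytic submanifolds [BM88]. If it has positive $\mathcal H^m$-measure, it therefore contains an analytic submanifold of dimension $m$. In particular, an analytic function on a connected open set that vanishes on a set of positive Lebesgue measure is zero.
- **(A2)** A real-valued analytic function has at most countably many critical values [SS72].
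- **(A3)** If $F$ is analytic near a compact box $P\times[a,b]$, the number of isolated zeros of $F(p,\cdot)$ in $[a,b]$ is bounded uniformly in $p\in P$ [BM88, Theorem 3.14].
- **(A4)** Let $y_1,\dots,y_n$ be analytic on a connected open set and linearly independent over $\mathbb Q$ modulo constants. The transcendence degree of $\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ over $\mathbb R$ is at least $n$ plus the generic rank of the Jacobian of $(y_i)$ [Ax71].

## 3 Fair regression and a constrained transport problem

### 3.1 Reduction to a linear problem

A *plan* is a probability measure $\pi$ on $\mathbb R^K\times\mathbb R$ with first marginal $\boldsymbol\mu$. It is *fair* if $\int\delta\,g(y)\,d\pi=0$ for all bounded continuous $g$. It is *optimal* if it minimizes
$$\mathcal C(\pi)=\tfrac12\int(h-y)^2\,d\pi$$
among fair plans. Plans are exactly the laws of the pairs $(\xi(X),Z)$, and by (1) optimal plans correspond to optimal predictions. For $K=2$, fairness means that $\delta_+\pi$ and $\delta_-\pi$ have the same second marginal, and one recovers the barycenter problem of [DG24].

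**Lemma 1.** *The set of optimal plans is nonempty, convex and weakly compact. If $\mu$ is atomless and $f$ is an optimal fair regression function, then $f(X)$ is an optimal prediction.*

*Proof.* The sublevel sets of $\mathcal C$ are tight and closed. Fairness is a closed linear condition because $\Delta$ is bounded, and $Z=0$ is fair with finite cost. This proves the first claim.

For the second, approximate an optimal prediction in $L^2$ by a function $Z$ of it that takes finitely many values $y_i$. Then $Z$ is fair. Apply the Dvoretzky–Wald–Wolfowitz theorem to $\varphi=(1,\xi)$ and $q_i(x)=\mathbb P(Z=y_i\mid X=x)$. The function $\sum_iy_i\mathbf 1_{A_i}$ is fair and has the same risk as $Z$. Hence the two infima in Definition 2 coincide. ∎

The next proposition is an analogue of the duality results of [CCG16, CHT24]. Its proof is postponed to Appendix A.1.

**Proposition 1.** *There is a Borel function $v:\mathbb R\to\mathbb R^{K-1}$, with $|v(y)|\le C(1+y^2)$, such that every optimal plan is concentrated on the pairs $(\mathbf x,y)$ for which $y$ maximizes*
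$$G(\mathbf x,y)=hy-y^2/2-\delta\cdot v(y).$$

### 3.2 Existence and uniqueness of optimal maps

We work under either of the following assumptions.

**Assumption 1.** Condition (2) holds for every Lipschitz function $F:\mathbb R^{K-1}\to\mathbb R$.

**Assumption 2 (General position).** The measure $\mu$ has a density on $\mathbb R^d$, with $d\ge2$, and $\xi$ is analytic on an open set $U$ with $\mu(U)=1$. For every affine subspace $L\subset\mathbb R^K$ of codimension two,
$$\mathcal H^{d-1}\big(\{x\in U:\xi(x)\in L\}\big)=0.\tag{3}$$

Condition (3) says that two independent affine equations in $\xi$ never hold together on a hypersurface. It imposes no relation between $d$ and $K$.

**Theorem 4.** *Let $K\ge2$.*

*(a) Under Assumption 1, the problem is well posed.*

*(b) Under Assumption 2, every extreme point of the set of optimal plans is induced by a map.*

*(c) Under Assumption 2, the problem is well posed as soon as*
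$$\mathcal H^{d-2}\big(\{x\in U:\psi_{y,\kappa}(x)=0,\ \nabla\psi_{y,\kappa}(x)=0\}\big)=0\quad\text{for all }y,\kappa.\tag{4}$$

*In all three cases, there is an optimal fair regression function of the form $f^*=\boldsymbol f^*(\eta,\Delta)$. No fair prediction has a smaller risk, and for $\mu$-almost all $x$,*
$$f^*(x)\in\operatorname*{arg\,min}_{y\in\mathbb R}\Big\{\tfrac12(\eta(x)-y)^2+\Delta(x)\cdot v(y)\Big\}.$$

The last assertions follow from Proposition 1 once some optimal plan is induced by a map. In cases (b) and (c), the Krein–Milman theorem provides such a plan.

*Proof of (a).* Suppose that $G(\mathbf x,\cdot)$ has two maximizers $y_1<y_2$. Then $\delta\ne0$. Choose rationals such that $-R\le y_1\le q<q'\le y_2\le R$. The function
$$D=\sup_{y\in[q',R]}G(\cdot,y)-\sup_{y\in[-R,q]}G(\cdot,y)$$
vanishes at $\mathbf x$. It is Lipschitz, and $D(h+t,\delta)-D(h,\delta)\ge(q'-q)t$ for $t>0$. Its zero set is thus a Lipschitz graph $h=F(\delta)$. There are countably many such graphs, so the maximizer is unique $\boldsymbol\mu$-almost everywhere. Proposition 1 concludes. ∎

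## 4 Removing randomization

Under Assumption 2, we do not try to rule out ties between maximizers of $G$. We show instead that tied values fill a set of positive area in $\mathbb R^2$, which leaves room to perturb any plan that randomizes. Throughout this section, $\mathcal X=\mathbb R^d$.

### 4.1 Level sets of an optimal prediction

For $t\ne y$, let $\kappa_{y,t}=(v(t)-v(y))/(t-y)$. Then
$$G(\xi(x),y)-G(\xi(x),t)=(y-t)\,\psi_{y,\kappa_{y,t}}(x)+(y-t)^2/2.\tag{5}$$
For $k\geq1$, let $B_k$ be the set of points $y$ at which $v$ is differentiable and $|\kappa_{y,t}-v'(y)|\le k|t-y|$ for all $t\ne y$. Since $\kappa_{y,t}=\kappa_{t,y}$, the map $v'$ is $2k$-Lipschitz on $B_k$. Passing to the limit in $|v(t)-v(y)-(t-y)v'(y)|\le k(t-y)^2$ shows that $B_k$ is closed. The first-order condition reads
$$y\in B_k\text{ maximizes }G(\xi(x),\cdot)\ \Longrightarrow\ \psi_{y,v'(y)}(x)=0.\tag{6}$$

Let $Z$ be an optimal prediction, with law $\nu$. We write $\mathbb P_y$ and $\mathbb E_y$ for the conditional law of $X$ given $Z=y$ and its expectation. The first lemma needs no assumption.

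**Lemma 2.** *For $\nu$-almost all $y$:*

1. *$\mathbb E_y\Delta=0$, $\mathbb E_y\eta=y$, and $\mathbb E_y|\psi_{y,\kappa_{y,t}}|\le|t-y|$ for all $t\ne y$;*
2. *there is $\kappa$ such that $\psi_{y,\kappa}=0$ holds $\mathbb P_y$-almost surely;*
3. *if $\mathbb E_y|a\cdot\Delta|\ge|a|/k$ for all $a\in\mathbb R^{K-1}$, then $y\in B_k$.*

*Proof.* Fairness gives $\mathbb E_y\Delta=0$. By Proposition 1, the quantity (5) is $\mathbb P_y$-almost surely nonnegative for all $t$. Its mean is $(y-t)(\mathbb E_y\eta-y)+(y-t)^2/2$, which forces $\mathbb E_y\eta=y$. Its $L^1(\mathbb P_y)$-norm is then $(y-t)^2/2$, and the triangle inequality gives item 1.

Letting $t\to y$, we see that $\eta-y$ lies in the closure of the finite-dimensional space $\{\kappa\cdot\Delta\}\subset L^1(\mathbb P_y)$. This gives item 2.

In item 3, we get $|\kappa_{y,t}-\kappa_{y,t'}|\le k(|t-y|+|t'-y|)$ from item 1. So $\kappa_{y,t'}$ converges as $t'\to y$, and $y\in B_k$. ∎

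The next lemma is the key step. It shows that level sets of $Z$ are too large to be mapped by $\xi$ into a subspace of codimension two.

**Lemma 3.** *Under Assumption 2, $\xi$ maps no ball of $U$ into a hyperplane, $\boldsymbol\mu$ gives zero mass to hyperplanes, and $\nu(\bigcup_kB_k)=1$.*

*Proof.* **Step 1: hyperplanes.** Suppose that $\xi$ maps a ball into a hyperplane. By (3), some coordinate of $\xi$ is nonconstant on the ball. A regular piece of one of its level sets is then a hypersurface mapped into a subspace of codimension two, contradicting (3). By (A1), $\boldsymbol\mu$ gives zero mass to hyperplanes. Item 2 of Lemma 2 then shows that $\nu$ has no atoms.

Let $\mathcal D$ be the set of $y$ for which the matrix $\mathbb E_y[\Delta\Delta^\top]$ is singular. By item 3, it suffices to prove that $\nu(\mathcal D)=0$. Assume the contrary. For almost all $y\in\mathcal D$, the vector $\xi(X)$ lies $\mathbb P_y$-almost surely in a subspace $\{h=y+\kappa\cdot\delta,\ a\cdot\delta=0\}$ with $a\neq0$. By (3), for these $y$,
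$$\text{the law of }X_{-j}\text{ under }\mathbb P_y\text{ is singular for every }j.\tag{7}$$

**Step 2: transversality.** We claim that for $\nu$-almost all $y$,
$$c(y):=\inf_{\kappa}\ \mathbb E_y\min\big(1,|\psi_{y,\kappa}|+|\nabla\psi_{y,\kappa}|\big)>0.$$
Finite-dimensional spaces of random vectors are closed under convergence in probability. So if $c(y)=0$, there is $\kappa$ such that $\psi_{y,\kappa}$ and $\nabla\psi_{y,\kappa}$ vanish $\mathbb P_y$-almost surely.

The mean of a random vector belongs to the convex hull of any set carrying its law. Hence there are common zeros $x_1,\dots,x_m\in U$ of $\psi_{y,\kappa}$ and $\nabla\psi_{y,\kappa}$, and weights $\alpha_i>0$ with sum one, such that $\sum_i\alpha_i\Delta(x_i)=0$. This says that $(\alpha,x_1,\dots,x_m,\kappa)$ is a critical point, with value $y$, of the analytic function
$$(\alpha,x_1,\dots,x_m,\kappa)\mapsto\sum_{i=1}^m\alpha_i\big(\eta(x_i)-\kappa\cdot\Delta(x_i)\big),$$
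where $\alpha$ ranges over the open simplex. By (A2), only countably many $y$ arise in this way. As $\nu$ has no atoms, the claim follows.

**Step 3: discretization.** For a dyadic interval $I=[t,t')$ of length $2^{-n}$, let $\psi_I=\psi_{t,\kappa_{t,t'}}$. If $y\in(t,t')$, then $\kappa_{t,t'}$ is a convex combination of $\kappa_{y,t}$ and $\kappa_{y,t'}$. Lemma 2 thus gives $\mathbb E_y|\psi_{y,\kappa_{t,t'}}|\le2^{-n}$, whence
$$\mathbb E_y|\psi_I|\le2\cdot2^{-n},\qquad \mathbb E_y\min(1,|\nabla\psi_I|)\ge c(y)-2^{-n}.$$
Let $b=\frac14\int_{\mathcal D}c\,d\nu>0$, and let $I_n$ be the dyadic interval of length $2^{-n}$ containing $Z$. We obtain
$$\mathbb P\big(Z\in\mathcal D,\ |\nabla\psi_{I_n}(X)|\ge b\big)\ge3b-2^{-n},\qquad\mathbb P\big(|\psi_{I_n}(X)|>2^{1-n}/b\big)\le b.$$

Let $\rho$ be the density of $\mu$. Outside an event of probability at most $b$, the point $X$ lies in one of finitely many closed cubes contained in $U$, and $\rho(X)\le M$ for a constant $M$. By the pigeonhole principle, there are such a cube $Q$ and an index $j$ for which the events
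$$A_n=\big\{Z\in\mathcal D,\ X\in Q,\ \rho(X)\le M,\ |\psi_{I_n}(X)|\le2^{1-n}/b,\ |\partial_j\psi_{I_n}(X)|\ge b/\sqrt d\big\}$$
have probability bounded below along a subsequence.

**Step 4: a density bound.** We apply (A3) to affine functions of $\xi$, with their normalized coefficients and $x_{-j}$ as parameters. It gives $N$ such that, on any segment of $Q$ in the $j$-th direction, any $\psi_I$ takes any value at most $N$ times with a nonzero derivative.

By the area formula, the part of such a segment where $|\psi_I|\le2^{1-n}/b$ and $|\partial_j\psi_I|\ge b/\sqrt d$ has length at most $4N\sqrt d\,2^{-n}/b^2$. Therefore, for every Borel set $O\subset\mathbb R^{d-1}$,
$$\mathbb P\big(A_n\cap\{X_{-j}\in O,\ Z\in I\}\big)\le C\,|O|\,|I|,$$
with $C$ independent of $n$. This holds for dyadic intervals of length $2^{-n}$, and for longer ones by summation.

Along a further subsequence, $\mathbf 1_{A_n}$ converges weakly in $L^2$ to some $\chi\neq0$ with $0\le\chi\le\mathbf 1_{\{Z\in\mathcal D\}}$. The image $\sigma$ of the measure $\chi\,\mathbb P$ under $(X_{-j},Z)$ satisfies $\sigma(O\times I)\le C|O||I|$ for all dyadic $I$. So $\sigma$ has a density, and so do its conditional laws given $y$.

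On the other hand, $\sigma$ is dominated by the law of $(X_{-j},Z)$ and carried by $\mathbb R^{d-1}\times\mathcal D$. By (7), these conditional laws are singular. This is a contradiction. ∎

By Lemma 3 and (6), every optimal prediction satisfies $(X,Z)\in\Gamma$ almost surely, where
$$\Gamma=\Big\{(x,y):\ x\in U,\ y\in\textstyle\bigcup_kB_k,\ \psi_{y,v'(y)}(x)=0\Big\}.$$

### 4.2 The structure of ties

**Lemma 4.** *Let $O\subset\mathbb R^m$ be open, with $m\ge1$. Let $\zeta:O\to\mathbb R^K$ be analytic, let $\gamma:\mathbb R\to\mathbb R^{K-1}$ be Lipschitz, and set $\ell_y(h,\delta)=h-y-\gamma(y)\cdot\delta$. Let $\Sigma$ be the set of pairs $(z,y)$ such that $\ell_y\circ\zeta$ vanishes at $z$, but on no neighborhood of $z$. Then $\Sigma$ is covered by countably many sets*
$$\{(T(u,y),y):u\in W,\ y\in I\}.$$
*Here $W\times I\subset\mathbb R^{m-1}\times\mathbb R$ is a bounded open box, the map $T:W\times I\to O$ is Lipschitz and is analytic in $u$, and $T(u,y)_{-j}=u$ for some $j$.*

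*Proof.* At each point of $\Sigma$, there are a multi-index $\alpha$ and an index $j$ such that
$$\partial^\alpha(\ell_y\circ\zeta)(z)=0\ne\partial_j\partial^\alpha(\ell_y\circ\zeta)(z).$$
Fix $(\alpha,j)$ and regard $\gamma(y)$ as a free variable. By the implicit function theorem, the set defined by this condition is locally of the form $z_j=g(z_{-j},y,\gamma(y))$, with $g$ analytic. Countably many such neighborhoods cover it. ∎

Since $T$ is a Lipschitz map between $m$-dimensional sets, it sends null sets to null sets. Thus, for a random pair $(V,Z)$ in $W\times I$,
$$T(V,Z)\text{ has a density}\ \Longrightarrow\ (V,Z)\text{ has a density}.\tag{8}$$

**Proposition 2.** *Under Assumption 2, the following hold.*

1. *For almost all $x$, the set $\{y:(x,y)\in\Gamma\}$ is countable.*
2. *Let $Z_1,Z_2$ be random variables such that, on an event $A$, we have $Z_1\ne Z_2$ and $(X,Z_1),(X,Z_2)\in\Gamma$. Let $\mathcal N\subset\mathbb R^d\times\mathbb R^2$ be a Borel set whose section at $(y_1,y_2)$ is $\mathcal H^{d-2}$-null for Lebesgue-almost all $(y_1,y_2)$. Then $\mathbb P(A\cap\{(X,Z_1,Z_2)\in\mathcal N\})=0$.*

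*In particular, the law of $(Z_1,Z_2)$ restricted to $A$ has a density on $\mathbb R^2$.*

*Proof.* The sets $B_k$ increase, so we may restrict all values to one of them. Let $\gamma$ be a Lipschitz extension of $v'|_{B_k}$. By the first assertion of Lemma 3, $\Gamma\cap(U\times B_k)$ is contained in the set $\Sigma$ of Lemma 4 for $\zeta=\xi$. By the area formula, almost every $x$ has finitely many preimages under each map $T$. This proves item 1.

For item 2, split $A$ into countably many events and condition on one of them. We may then assume that $X=T(V,Z_1)$ for a single map $T$, with $V=X_{-j}$. By (8), $(V,Z_1)$ has a density.

Now condition on $Z_1=y_1$. For almost every value of $Z_1$, the vector $V$ has a density on $W\subset\mathbb R^{d-1}$, and the section of $\mathcal N$ at $(y_1,y_2)$ is $\mathcal H^{d-2}$-null for almost all $y_2$. Set $\zeta=\xi\circ T(\cdot,y_1)$. The analytic function $\ell_{y_1}\circ\zeta$ vanishes at $V$ almost surely, hence on all of $W$.

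For $y\ne y_1$, the hyperplanes $\{\ell_y=0\}$ and $\{\ell_{y_1}=0\}$ are distinct. By (3), $\ell_y\circ\zeta$ vanishes on no open subset of $W$. Since $d-1\ge1$, Lemma 4 applies again, this time to the pair $(V,Z_2)$.

After a further countable splitting, (8) shows that $(V_{-i},Z_2)$ has a density on $\mathbb R^{d-1}$ for some $i$. So $Z_2$ has a density, and given $Z_2=y_2$, the $d-2$ coordinates $V_{-i}$ of $X$ have a density. Thus $X$ almost surely avoids the section of $\mathcal N$ (for $d=2$, this section is empty).

The last assertion is the case where $\mathcal N$ is the product of $\mathbb R^d$ and a null set. ∎

### 4.3 Extreme optimal plans

Lindenstrauss proved that extreme doubly stochastic measures are singular [Lin65]. We need a vector-valued version of this fact. We prove it by a perturbation near a density point, in the spirit of [KM13].

**Lemma 5.** *Let $\sigma\ne0$ be a finite measure with a density on $\mathbb R^2$, and let $m:\mathbb R^2\to\mathbb R^{K-1}$ be bounded and Borel. There is a Borel function $e:\mathbb R^2\to[-1,1]$, not $\sigma$-almost everywhere zero, such that both marginals of the vector measure $e\,m\,\sigma$ vanish.*

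*Proof.* Let $\rho$ be the density and let $N=2K$. Choose a square in which $\{\rho=0\}$ has relative measure less than $N^{-2}$. Divide it into an $N\times N$ grid of squares $Q+z_{ij}$. The set $Q_0$ of points $z\in Q$ with $\rho(z+z_{ij})>0$ for all $i,j$ has positive measure. For $z\in Q_0$, consider the linear system
$$\sum_je_{ij}\,(\rho m)(z+z_{ij})=0\ \text{ for all }i,\qquad\sum_ie_{ij}\,(\rho m)(z+z_{ij})=0\ \text{ for all }j.$$
It has $N^2$ unknowns and $2N(K-1)<N^2$ equations. Let $(e_{ij}(z))$ be the first nonzero column of the orthogonal projection onto its solution space, which is a Borel function of $z$. Set $e(z+z_{ij})=e_{ij}(z)$ for $z\in Q_0$, and $e=0$ elsewhere. The marginals vanish by Fubini's theorem. ∎

*Proof of Theorem 4(b).* Let $\pi$ be an optimal plan that is not induced by a map. By Proposition 2, its conditional laws $\pi_{\mathbf x}$ are purely atomic. Taking suitable quantiles of rational order, we find $\varepsilon>0$, a Borel set $E$ with $\boldsymbol\mu(E)>0$, and Borel functions $\boldsymbol f_1<\boldsymbol f_2$ on $E$ such that $\pi_{\mathbf x}(\{\boldsymbol f_i(\mathbf x)\})\ge\varepsilon$.

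By Proposition 2, the image $\sigma$ of $\boldsymbol\mu|_E$ under $(\boldsymbol f_1,\boldsymbol f_2)$ has a density. Let $m(y_1,y_2)$ be the conditional mean of $\delta$ under $\boldsymbol\mu|_E$ given $(\boldsymbol f_1,\boldsymbol f_2)=(y_1,y_2)$. With $e$ as in Lemma 5, define a nonzero signed measure $\omega$ by
$$\int\varphi\,d\omega=\varepsilon\int_Ee\big(\boldsymbol f_1(\mathbf x),\boldsymbol f_2(\mathbf x)\big)\big[\varphi(\mathbf x,\boldsymbol f_1(\mathbf x))-\varphi(\mathbf x,\boldsymbol f_2(\mathbf x))\big]\,d\boldsymbol\mu(\mathbf x).$$
Then $|\omega|\le\pi$, the first marginal of $\omega$ is zero, and for bounded $g$,
$$\int\delta\,g(y)\,d\omega=\varepsilon\int e\,m\,\big(g(y_1)-g(y_2)\big)\,d\sigma=0.$$
So $\pi+\omega$ and $\pi-\omega$ are fair plans. Their costs average to the minimum, so both are optimal, and $\pi$ is not extreme. ∎

By (b) and the Krein–Milman theorem, under Assumption 2,
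$$\text{the problem is well posed unless two distinct optimal predictions have the form }f_1(X),\,f_2(X).\tag{9}$$

*Proof of Theorem 4(c).* Let $f_1(X)$ and $f_2(X)$ be optimal predictions. For each integer $R$, the function $\sup_{|y|\le R}G(\xi(\cdot),y)$ is locally Lipschitz on $U$, hence differentiable almost everywhere.

For $\mu$-almost every $x$ and $R$ large enough, the smooth functions $G(\xi(\cdot),y_i)$, with $y_i=f_i(x)$, touch it from below at $x$. They therefore have the same value and the same gradient at $x$. If $y_1\ne y_2$, their difference equals $(y_1-y_2)\psi_{(y_1+y_2)/2,\,\kappa_{y_1,y_2}}$. So $x$ lies in a set of the form (4) determined by $(y_1,y_2)$. Item 2 of Proposition 2 gives $f_1=f_2$ almost surely. ∎

## 5 Examples and counterexamples

### 5.1 Logistic group probabilities

Our first example covers Gaussian groups with a common covariance matrix.

**Proposition 3.** *Let $d,K\ge2$. For Lebesgue-almost all $(a_1,\dots,a_K,\beta)\in(\mathbb R^d)^{K+1}$, the following holds. If $X$ has a density and*
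$$w_s(x)\propto\exp(a_s\cdot x+b_s),\qquad\eta(x)=\beta\cdot x+\beta_0$$
*for some real numbers $b_s,\beta_0$, then an optimal fair regression function exists. If $d\ge3$, the problem is well posed.*

When $K>d$, the feature $X$ is a smooth function of $\Delta(X)$ in this model, so Assumption 1 fails. We verify Assumption 2 and (4) in Appendix A.2.

### 5.2 Generic smooth models

For $r\in\{0,1,\dots,\infty\}$, let $\mathcal M^r$ be the set of *models* $\theta=(\eta,w_1,\dots,w_{K-1})\in C^r([0,1]^d;\mathbb R^K)$ with $w_s>0$ and $\sum_{s<K}w_s<1$. It is open in $C^r$, so it is a Baire space. A model and a law $\mu$ determine a fair regression problem, and $\xi$ is a translate of $\theta$.

**Theorem 5.** *Let $d,K\ge2$ and $0\le r\le\infty$, and let $\mu$ have a density on $[0,1]^d$. The models for which the problem is well posed contain a dense $G_\delta$ subset of $\mathcal M^r$.*

*Proof.* Polynomial models are dense. Given such a model $\theta_0$ and a small $\varepsilon>0$, let
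$$\theta(x)=\theta_0(x)+\varepsilon\sum_{\alpha\in\mathbb N^d}c_\alpha\frac{x^\alpha}{\alpha!},$$
where the $c_\alpha$ are independent and uniform on $[-1,1]^K$. This map is analytic on $\mathbb R^d$, and all derivatives of $\theta-\theta_0$ are $O(\varepsilon)$ on the cube.

**Step 1: Assumption 2 holds almost surely.** Let $k=d+2K+1$, and let $n$ be the dimension of the space of polynomials of degree at most $k$ in $d-1$ variables. Since $d\ge2$, we have $n>k$.

If (3) fails, then by (A1) an equation $A\theta=b$ holds on an analytic graph $x_j=\tilde g(x_{-j})$, where $A$ is a $2\times K$ matrix of rank two. Let $g$ be the Taylor polynomial of order $k$ of $\tilde g$ at a point $u_0$. Placing $g(u)$ in position $j$, we find that
$$u\mapsto A\theta(u,g(u))-b\quad\text{has zero Taylor polynomial of order }k\text{ at }u_0.\tag{10}$$
The sequences $(c_\alpha)$ satisfying (10) for some $j$ and some $(u_0,g,A,b)$ form a $\sigma$-compact, hence measurable, set.

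Fix $j$ and the $c_\alpha$ with $|\alpha|>k$. Then (10) consists of $2n$ equations that are affine in the remaining coefficients. They have full rank, as one sees using only the monomials that do not involve $x_j$. The parameters $(u_0,g,A,b)$ range over an open set of dimension $(d-1)+n+2K+2=n+k<2n$. The solutions therefore form a manifold whose dimension is less than the number of remaining coefficients, and its projection onto these coefficients is null. Fubini's theorem concludes this step.

**Step 2: uniqueness.** We differentiate the value function, a classical way to obtain generic uniqueness (compare [Mañ96]). Fix the coefficients of $w$ so that Assumption 2 holds for almost all coefficients of $\eta$. The set of fair predictions is now fixed. Let
$$\mathcal V(\eta)=\sup\big\{\mathbb E[\eta(X)Z-Z^2/2]:\ Z\text{ fair and square integrable}\big\}.$$
This function is convex and locally bounded on $L^2(\mu)$, hence continuous.

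A convex function of one variable is differentiable outside a countable set. So, almost surely, $\mathcal V$ is differentiable at $\eta$ in every direction $x^\alpha$. If $f(X)$ is an optimal prediction, then $\mathcal V(\eta+tx^\alpha)\ge\mathcal V(\eta)+t\,\mathbb E[X^\alpha f(X)]$ for all $t$. All the moments $\mathbb E[X^\alpha f(X)]$ are thus determined, and so is $f$. By (9), the problem is well posed. We have shown that well-posed models satisfying Assumption 2 are dense.

**Step 3: stability.** Let $\theta$ be such a model, with solution $f^*$. Let $\theta_n\to\theta$ uniformly, and let $Z_n$ be optimal for $\theta_n$. We show that $Z_n\to f^*(X)$ in $L^2$. By Lemma 2, all these predictions are uniformly bounded.

Let $P$ be the law of $(X,f^*(X))$ and $\nu$ its second marginal. The function $b_n(y)=\mathbb E[\Delta_n(X)\mid f^*(X)=y]$ tends to zero uniformly and has zero mean under $\nu$. By Lemma 3, the matrices $C_n=\mathbb E[\Delta_n\Delta_n^\top]$ have an invertible limit. For a suitable sequence $t_n\to0$, the measure
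$$(1-t_n)P+\big(t_n-(1-t_n)\Delta_n(x)^\top C_n^{-1}b_n(y)\big)\,\mu(dx)\,\nu(dy)$$
is therefore nonnegative. It has first marginal $\mu$, is fair for $\theta_n$, and tends to $P$ in total variation.

Hence the upper limit of the optimal costs for $\theta_n$ is at most the optimal cost for $\theta$. Every weak limit point of the laws of $(X,Z_n)$ is then fair and optimal for $\theta$, so it equals $P$. Approximating $f^*$ in $L^2(\mu)$ by continuous functions gives $Z_n\to f^*(X)$ in $L^2$.

**Step 4: conclusion.** Let $D(\theta)$ be the supremum of $\mathbb E[(Z-Z')^2]$ over pairs of optimal predictions that are conditionally independent given $X$. It vanishes exactly when the problem is well posed. By Steps 2 and 3, each set $\{D<1/n\}$ has dense interior. Baire's theorem concludes. ∎

### 5.3 Counterexamples

The condition $d\ge2$ in Theorem 5 cannot be removed for any $K$. The proof is given in Appendix A.3.

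**Theorem 6.** *Let $d=1$, $K\ge2$ and $2\le r\le\infty$. There are a law $\mu$ with a density on $[0,1]$ and a nonempty open subset of $\mathcal M^r$ on which no optimal fair regression function exists.*

Nor can condition (3) be dropped from Assumption 2.

**Proposition 4.** *For every $d$, there are a number $K$ and a problem with no optimal fair regression function in which $X$ has a density on finitely many disjoint open cubes of $\mathbb R^d$, and $\xi$ is polynomial on each cube.*

*Proof.* Let $\vartheta(x)\in\mathbb R^n$ list the monomials of degree at most four, starting with $1$. Let $u_1,\dots,u_n$ be the vertices of a simplex that contains $\vartheta([0,1]^d)$ and lies in the hyperplane where the first coordinate is $1$. Choose a Borel map $(a,b):(0,1)\to(0,1)^d\times(0,1)^d$ sending Lebesgue measure to Lebesgue measure. Define barycentric coordinates $\alpha_i(y)$ by
$$\tfrac12\big(\vartheta(a(y))+\vartheta(b(y))\big)=\sum_i\alpha_i(y)u_i .$$
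Take disjoint copies $Q_0,\dots,Q_n$ of $(0,1)^d$.

- On $Q_0$, let the density be $1/2$, and let $\xi=(0,\varepsilon\vartheta)$.
- On $Q_i$, $i\geq 1$, let the density be $\alpha_i(x_1)/2$, and let $\xi=(2x_1,-\varepsilon u_i)$.

Then $\mathbb E[\Delta(X)]=0$. For small $\varepsilon$, this defines a problem with $K=n+1$ and $w_s=1/K+\Delta_s$ for $s<K$.

By the first coordinate of the constraint, a fair $Z$ has the same law given $X\in Q_0$ and given $X\notin Q_0$. Hence
$$\mathbb E[(\eta(X)-Z)^2]=\tfrac13+\mathbb E\big[(Z-X_1)^2\mid X\notin Q_0\big].$$
The value $1/3$ is attained: take $Z=X_1$ outside $Q_0$, and on $Q_0$ let $Z$ be uniform and let $X$ equal $a(Z)$ or $b(Z)$ with probability $1/2$ each.

So every optimal prediction equals $X_1$ outside $Q_0$. By fairness, the law of $X$ given $Z=y$ and $X\in Q_0$ has the same moments up to order four as the uniform law on $\{a(y),b(y)\}$. Testing against $|x-a(y)|^2|x-b(y)|^2$ and against $x$ shows that these two laws are equal.

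If $Z=f(X)$, then $f(a(y))=y$ for almost all $y$, and $b$ is a function of $a$. This contradicts their independence. Lemma 1 concludes. ∎

## 6 Conclusion and future work

For generic smooth models, two continuous features guarantee that the optimal fair prediction is unique and deterministic, however many groups there are. One feature does not suffice, even for two groups.

Our results are limited to real responses and finitely many groups. When $d=2$ and $K\geq3$, we obtain existence under an explicit condition, but uniqueness essentially only for generic models. It would also be interesting to find the dimension threshold for vector responses.

## A Additional proofs

### A.1 Proof of Proposition 1

We penalize the constraint and pass to the limit with Komlós' theorem, a standard route to dual attainment (see, e.g., [BNT17]).

Let $H$ be the linear span of the support of $\Delta(X)$, and let $\mathcal C^*$ be the optimal cost. Choose functions $g_k$ of norm at most one with dense span in $C_0(\mathbb R;H)$, and set $b_k(\pi)=\int\delta\cdot g_k(y)\,d\pi$. A plan is fair if and only if all the $b_k$ vanish.

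Let $\pi_n$ minimize $\mathcal C+n\sum_k2^{-k}b_k^2$ over all plans. The minimum is at most $\mathcal C^*$, so $(\pi_n)$ is tight and its limit points are fair. Hence $\mathcal C(\pi_n)\to\mathcal C^*$.

Let $v_n=2n\sum_k2^{-k}b_k(\pi_n)g_k$. Differentiating along the segment from $\pi_n$ to any plan $\pi$ of finite cost gives
$$\mathcal C(\pi)+\int\delta\cdot v_n(y)\,d\pi\ \ge\ \mathcal C(\pi_n)+\int\delta\cdot v_n(y)\,d\pi_n\ \ge\ \mathcal C(\pi_n).$$
As $\mathbb E[\Delta(X)]=0$, we may subtract a constant from $v_n$ so that $v_n(0)=0$. Then
$$\Phi_n(\mathbf x)=\sup_y\{hy-y^2/2-\delta\cdot v_n(y)\}\geq0.$$
Take for $\pi$ the plan that selects the best of finitely many rational values of $y$, including $0$. By monotone convergence,
$$\int\Phi_n\,d\boldsymbol\mu\le\tfrac12\mathbb E[\eta(X)^2]-\mathcal C(\pi_n).$$

Along a subsequence, the Cesàro means $\bar\Phi_n$ converge to a finite limit $\Phi$ on a set $\Omega\subset\mathbb R\times H$ of full measure. By Fatou's lemma, $\int\Phi\,d\boldsymbol\mu\le\frac12\mathbb E[\eta(X)^2]-\mathcal C^*$. The corresponding means $\bar v_n$ satisfy
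$$hy-y^2/2-\delta\cdot\bar v_n(y)\le\bar\Phi_n(\mathbf x).$$
Since $\Delta(X)$ is centered and spans $H$, there are finitely many points $(h_i,\delta_i)\in\Omega$ such that $0$ is interior, relative to $H$, to the convex hull of the $\delta_i$. At these points, the inequality gives $|\bar v_n(y)|\le C(1+y^2)$ uniformly in $n$. Therefore, for each $y$, the set
$$\big\{a\in H:\ |a|\le C(1+y^2),\ \ hy-y^2/2-\delta\cdot a\le\Phi(\mathbf x)\text{ for all }\mathbf x\in\Omega\big\}$$
is nonempty and compact. This correspondence has a closed graph, so it has a Borel selection $v$.

We now have $G(\mathbf x,y)\le\Phi(\mathbf x)$ on $\Omega\times\mathbb R$. An optimal plan $\pi$ is fair and has a finite second moment, so $\int\delta\cdot v(y)\,d\pi=0$. It follows that $\int G\,d\pi=\frac12\mathbb E[\eta(X)^2]-\mathcal C^*\ge\int\Phi\,d\boldsymbol\mu$. Hence $G=\Phi$ holds $\pi$-almost surely. ∎

### A.2 Proof of Proposition 3

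Let $e_s=a_s-a_K$ for $s<K$, and let $e_K=\beta$. Outside countably many proper algebraic sets of parameters, the following holds.

**(G)** The map $n\mapsto\sum_sn_se_s$ sends any family of at most $d$ linearly independent vectors of $\mathbb Z^K$ to a linearly independent family.

If $K\le d$, then $\xi$ is a submersion, $\boldsymbol\mu$ has a density, and Theorem 4(a) applies. Assume from now on that $K>d$, and write $E_s=\exp(a_s\cdot x+b_s)$.

**Step 1: counting relations.** Let $\Sigma$ be a connected coordinate patch of an analytic submanifold of codimension $c<d$. Let $\mathbb F$ be the field generated over $\mathbb R$ by the coordinates of $x$ on $\Sigma$. Let $q$ be the dimension of the space of $\mathbb F$-linear relations between $E_1,\dots,E_K$ on $\Sigma$. We claim that $q\le c$.

Let $c'\le c$ be the codimension of the affine hull of $\Sigma$. The field generated over $\mathbb F$ by the ratios $E_s/E_K$ has transcendence degree at most $(d-c')+(K-1-q)$ over $\mathbb R$.

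By (G), at least $K-1-c'$ of the functions $e_s\cdot x$, $s<K$, are independent over $\mathbb Q$ modulo constants on $\Sigma$. A maximal such family has a Jacobian of rank $d-c$, because $e_1,\dots,e_{K-1}$ span $\mathbb R^d$. By (A4), the same transcendence degree is at least $(K-1-c')+(d-c)$. The claim follows.

**Step 2: condition (3).** If (3) fails, there is an analytic hypersurface $\Sigma$ on which
$$\sum_su_sE_s=0\qquad\text{and}\qquad\sum_s(\lambda\,\beta\cdot x-c_s)E_s=0.$$
Here $u\ne0$ and $\lambda\in\{0,1\}$, and the real vectors $(u_s)$ and $(c_s)$ are independent if $\lambda=0$. By Step 1, the two relations are proportional over $\mathbb F$. So $\lambda=1$ and $\beta\cdot x-c_s=\varphi u_s$ for all $s$, for some $\varphi\in\mathbb F$.

Since $E_s>0$, the $u_s$ are not all equal. Hence $\varphi$ and $\beta\cdot x$ are constant on $\Sigma$, which is thus an open piece of a hyperplane orthogonal to $\beta$. By (G), no difference $(a_s-a_{s'})\cdot x$ with $s\neq s'$ is constant there. The exponentials $E_s$ are then linearly independent over $\mathbb R$ on $\Sigma$, a contradiction.

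**Step 3: condition (4) for $d\ge3$.** We can write $\psi_{y,\kappa}\sum_sE_s=\sum_st_sE_s$, with $t_s=\beta\cdot x-c_s$ for some constants $c_s$. If (4) fails, this function and its gradient vanish on an analytic submanifold of codimension two:
$$\sum_sE_s\big[t_s(1,a_s)+(0,\beta)\big]=0.$$
By Step 1, the vectors in brackets span a space of dimension at most two over $\mathbb F$. By (G), the vector $(0,\beta)$ and any three of the vectors $(1,a_s)$ are linearly independent. So at most two of the $t_s$ are nonzero in $\mathbb F$. The displayed identity then forces $\sum_sE_s=0$, which is impossible. ∎

### A.3 Proof of Theorem 6

Fix affinely independent vectors $u_1,\dots,u_K\in\mathbb R^{K-1}$ with zero sum and small norm. Let $\mu$ be uniform on $K$ disjoint closed intervals $I_1,\dots,I_K$ of equal length. On each interval, derivatives and lengths refer to an affine coordinate $x\in[-1,1]$. For small $\tau>0$, consider the reference values
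$$\xi(x)=(x,u_s)\ \text{ on }I_s\ \ (s<K),\qquad\xi(x)=\big(0,(1+\tau x)u_K\big)\ \text{ on }I_K,$$
with $w_s=1/K+\Delta_s$. They extend to a smooth model on $[0,1]$. The models at $C^2$-distance less than $\tau^2$ from it on $\bigcup_sI_s$ form a nonempty open set.

Suppose that one of them has an optimal fair regression function $f$. By Lemma 1, $Z=f(X)$ is an optimal prediction. We derive a contradiction for small $\tau$, by showing that points of $I_K$ must be split between a positive and a negative value. Implied constants depend only on $K$ and the $u_s$.

**Step 1: partners.** Fairness gives $\mathbb P_y(I_s)=1/K+O(\tau)$ for all $s$. By Lemma 2, the support $\mathcal T$ of $\nu$ is contained in $[-2,2]\cap B_k$, with $k=O(1)$. By (6), $v'=O(1)$ on $\mathcal T$, and so $\kappa_{y,y'}=O(1)$ for $y,y'\in\mathcal T$. After subtracting a constant, $v=O(1)$ on $\mathcal T$ as well.

Call $x$ and $y$ *partners* if $(x,y)$ lies in the support of the law of $(X,Z)$. In that case $y$ maximizes $G(\xi(x),\cdot)$, by continuity of $v$ on $\mathcal T$. By compactness, every $y\in\mathcal T$ has a partner in every $I_s$. If $x<x'$ lie in the same interval and have partners $y,y'$, the mean value theorem gives
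$$\partial_zG(\xi(z),y')\ge\partial_zG(\xi(z),y)\quad\text{for some }z\in[x,x'].\tag{11}$$

**Step 2: the intervals $I_s$ with $s<K$.** There $\psi_{y,v'(y)}$ is strictly increasing. By (6), $y$ has a single partner $x_s(y)\in I_s$, so $\nu$ has no atoms. By (11), $x_s$ is nondecreasing. Let $F$ be the distribution function of $\nu$. Comparing masses gives, for $y<y'$ in $\mathcal T$,
$$x_s(y)+1=(2+O(\tau))F(y),\qquad x_s(y')-x_s(y)=(2+O(\tau))\,\nu([y,y']).$$
Set $\lambda=2(K-1)/K\ge1$. Since $y=\mathbb E_y\eta$, we get $Z=\lambda(F(Z)-1/2)+O(\tau)$. Moreover, given $X\in I_K$, the variable $F(Z)$ has density $1+O(\tau)$ on $[0,1]$.

Now let $x,x'\in I_s$ be partners of $y<y'$, for any $s\le K$. Subtracting the two relations (6) gives
$$\eta(x')-\eta(x)=y'-y+(v'(y')-v'(y))\cdot u_s+O(\tau)\big(|y'-y|+|x'-x|\big).$$
We sum over $s$ and use $\sum_su_s=0$. For any partners $x,x'\in I_K$ of $y<y'$, this yields
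$$y'-y=(\lambda+O(\tau))\,\nu([y,y'])+O(\tau)|x'-x|.\tag{12}$$

**Step 3: the interval $I_K$.** For $y\ne y'$ in $\mathcal T$, the function $G(\xi(\cdot),y')-G(\xi(\cdot),y)$ vanishes somewhere on $I_K$, because both values have partners there. Hence $\kappa_{y,y'}\cdot u_K=-(y+y')/2+O(\tau)$. On $I_K\times\mathcal T$, the function $g(x,y)=\tau^{-1}\partial_xG(\xi(x),y)$ therefore satisfies
$$g(x,y')-g(x,y)=(y'-y)\Big(\frac{y+y'}2+O(\tau)\Big),\qquad\partial_xg=O(\tau).\tag{13}$$

By (11), partners $y,y'$ of points $x<x'$ of $I_K$ satisfy $|y'|\ge|y|-O(\sqrt\tau)$. Comparing the conditional distribution functions of $X$ and $|Z|$ given $X\in I_K$, we obtain
$$|y|=\lambda(1+x)/4+O(\sqrt\tau)$$
for every partner $y$ of $x\in I_K$. On the subinterval $[0,1]$ of $I_K$, this has three consequences.

- All partners satisfy $|y|\ge1/5$.
- By (11) and (13), negative partners are nonincreasing in $x$.
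- By the description of the law of $Z$ in Step 2, both sets $A_\pm=\{x\in[0,1]:\pm f(x)>0\}$ have positive measure in every subinterval of length $1/4$.

**Step 4: contradiction.** Around a density point of $A_+$, choose an interval inside $(1/4,3/4)$ in which $A_-$ has relative measure at most $\tau$. Enlarge it on each side up to the first point that has a negative partner. We obtain an interval $[a,b]\subset[0,1]$ of length $\ell$, whose endpoints have negative partners $y_b\le y_a$, and such that $|A_-\cap[a,b]|\le\tau\ell$.

By monotonicity, a point of $I_K$ with a partner in $(y_b,y_a)$ lies in $[a,b]$. Since $\mathbb P_y(I_K)\geq 1/(2K)$, this gives $\nu([y_b,y_a])=O(\tau\ell)$. By (12), $y_a-y_b=O(\tau\ell)$.

Let $y$ be a positive partner of a point of $(a,b)$. By (11) and (13),
$$g(a,y_a)-O(\tau\ell)\le g(a,y)\le g(a,y_b)+O(\tau\ell)\le g(a,y_a)+O(\tau\ell).$$
All such $y$ are at least $1/5$, so (13) shows that they lie within $O(\tau\ell)$ of each other. By (12), the interval they span has $\nu$-measure $O(\tau\ell)$. But this measure is at least $\mu(A_+\cap[a,b])\ge(1-\tau)\ell/(2K)$. For small $\tau$, this is a contradiction. ∎
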